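# The Largest Class of Approximating Cones for Minimax Problems with Infinitely Many Lipschitz Constraints

Claude

*Autonomous unpublished manuscript*

For an arbitrary closed set $C$ in a Euclidean space we determine all closed convex cones $M$ which may replace $C$ in the multiplier rule for minimax problems with infinitely many constraints. The problems are posed on Banach spaces, the constraint maps are equi-Lipschitz and must take values in dilates of $C$, and the system with $M$ in place of $C$ is metrically regular. The rule holds for all such problems if and only if a simple game on the pair $(C,M)$ can be won. Hence there is a largest class of admissible cones in this setting. It contains the Clarke tangent cones and the cones of interior directions, but not all Boltyanskii cones.

Key words: *Approximating cone, contingent cone, Clarke tangent cone, multiplier rule, infinite constraint system, nonsmooth minimax problem.*

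AMS subject classification: Primary: 49 K 35; Secondary: 49 J 52, 90 C 48, 47 H 09

## 1. Introduction

Let $X$ be a Banach space, $Q$ a compact topological space and $\Omega$ an arbitrary index set. We are given extended-real-valued functions $f_\alpha$ $(\alpha\in Q)$ on $X$, maps $g_\beta$ $(\beta\in\Omega)$ from $X$ into Banach spaces $Y_\beta$, and closed sets $C_\beta\subset Y_\beta$. Our subject is the problem

$$(P)\qquad \begin{array}{l}\text{minimize } \sup_{\alpha\in Q} f_\alpha(x),\\ \text{subject to } g_\beta(x)\in C_\beta\quad(\beta\in\Omega).\end{array}$$

We write $S$ for the feasible set, fix $x_0\in S$, and normalize so that $g_\beta(x_0)=0\in C_\beta$.

Luu and Oettli [9] proved a necessary condition in terms of subgradients which holds for every closed convex subcone of the contingent cone to $S$. To use it, one must build such a subcone from convex cones $M_\beta$ approximating the individual sets $C_\beta$. They combine infinitely many nonsmooth functions in two ways. One rests on uniform upper estimates of difference quotients. The other rests on a postulated rule for Rockafellar derivatives, that is, for Clarke tangent cones. This raises the question of exactly which approximations can be combined in infinite number.

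Many approximating cones are known; see [3], [14]. For finitely many sets there is no most general one. Sussmann [13] distinguishes topological arguments, which apply to Boltyanskii cones and to merely differentiable data (cf. [5]), from limiting arguments, which apply to Clarke cones. Answering a question of Sussmann, Bressan [2] found two closed sets in $\mathbb R^4$ which meet only at the origin, although a Boltyanskii cone of one and the Clarke cone of the other are strongly transversal. So no separation theorem covers both kinds of cones. Intersection rules in Banach spaces and for infinite systems have been obtained in [1], [7], [10]. To our knowledge, the cones which can be used in infinite systems have not been characterized.

We show that for infinite systems a most general notion exists, and we identify it. We call it a *steering cone*. Assume that the $g_\beta$ are equi-Lipschitz and that the conic system $g_\beta(x)\in M_\beta$ is metrically regular.

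- If the $M_\beta$ are steering cones of the $C_\beta$, uniformly in $\beta$, then the multiplier rule holds (Theorem 3.4).
- If $C$ is any closed set in a Euclidean space and the closed convex cone $M$ is not a steering cone of $C$, then the rule fails for some such problem. This problem has countably many constraints, $M_\beta=M$, and $C_\beta=\mu_\beta C$ with $\mu_\beta\ge1$. If $M$ is the whole contingent cone to $C$, the rule fails even for constraint maps which are also Fréchet differentiable at $x_0$ (Theorem 5.1).

The second statement is the main result. Its counterexamples are posed on spaces $\mathbb R\times\ell_\infty$, and their constraint maps are Lipschitz but in general not continuously differentiable. We do not prove a converse for separable $X$, for $C^1$ maps, or for infinite-dimensional sets $C$.

Some ingredients are classical. The sufficiency proof is a Lyusternik iteration as in [4]. Our game resembles that of Schmidt [12], and its winning sets resemble the stable bridges of [6]. The converse starts from the fact that Lipschitz self-maps of an infinite-dimensional ball need not have approximate fixed points [8]. The main new step is a covering lemma for $\ell_\infty$ which turns a discontinuous strategy of any length into a map whose Lipschitz constant does not depend on that length.

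Section 2 introduces steering cones and compares them with the usual ones. The optimality conditions are derived in Section 3. Section 4 contains the covering lemma, and Section 5 the converse.

## 2. Steering Cones

Let $C$ be a closed subset of a Banach space $Y$ with $0\in C$, and let $M\subset Y$ be a closed convex cone. We write $B$ for the closed unit ball, $K_C(0)$ for the contingent cone and $T_C(0)$ for the Clarke tangent cone [3]. We put $M^*:=\{y^*\mid\langle y^*,m\rangle\ge0\ \forall m\in M\}$.

For $\varepsilon\in(0,1]$ and $\rho>0$ put $\rho_n:=2^{-n}\rho$, and consider the following game $\mathcal G(\varepsilon,\rho)$. It starts at $p_0=0$. At step $n=0,1,\dots$ the *opponent* chooses $m_n\in M\cap\rho_nB$. Then the *controller*, knowing $m_0,\dots,m_n$, chooses $a_n\in\varepsilon\rho_nB$. The new position is

$$p_{n+1}:=p_n+m_n+a_n .$$

The controller wins if $\lim p_n\in C$.

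**Definition 2.1:** *$M$ is a steering cone of $C$ if for every $\varepsilon\in(0,1]$ there is $\rho(\varepsilon)>0$ such that the controller has a winning strategy in $\mathcal G(\varepsilon,\rho)$ for all $\rho\le\rho(\varepsilon)$. The cones $M_\beta$ are uniformly steering for the sets $C_\beta$ if $\rho(\varepsilon)$ can be chosen independently of $\beta$.*

The game for $\mu C$ with radius $\rho$ is a rescaling of the game for $C$ with radius $\rho/\mu$. Hence a steering cone of $C$ is uniformly steering for the dilates $\mu C$, $\mu\ge1$.

**Proposition 2.2:** *Let $Y$ be Euclidean.*

*(a) Every steering cone of $C$ is contained in $K_C(0)$.*

*(b) If $M\subset T_{C'}(0)$ for a closed set $C'$ with $0\in C'\subset C$, then $M$ is a steering cone of $C$.*

*(c) Let $\operatorname{int}M\ne\emptyset$. Then $M$ is a steering cone of $C$ if and only if each compact set $E\subset\operatorname{int}M$ satisfies $tE\subset C$ for all small $t>0$.*

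*(d) Let $C$ be the graph of a continuous map $\psi:\mathbb R^j\to\mathbb R^k$ with $\psi(0)=0$. Then $\mathbb R^j\times\{0\}$ is a steering cone of $C$ if and only if $\psi$ is strictly differentiable at $0$ with derivative $0$.*

**Proof:** (a) Let $m\in M\cap B$. If the opponent plays $\rho m,0,0,\dots$, we obtain $\operatorname{dist}(\rho m,C)\le2\varepsilon\rho$ for $\rho\le\rho(\varepsilon)$.

(b) The unit sphere of $Y$ is compact. So the definition of $T_{C'}(0)$ gives $\operatorname{dist}(p+m,C')\le\varepsilon|m|$ for all sufficiently small $p\in C'$ and $m\in M$. For small $\rho$ the controller can therefore keep every $p_n$ in $C'$.

(c) Assume the stated condition, and fix $e\in B\cap\operatorname{int}M$. The controller plays $\varepsilon\rho e,0,0,\dots$. The limit lies in $\rho E$, where $E=\varepsilon e+(M\cap2B)$ is a compact subset of $\operatorname{int}M$. So he wins for small $\rho$.

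Conversely, let $M$ be steering. We may assume $E\subset\frac12B$. Choose $d\in\frac12B\cap\operatorname{int}M$ with $E-d\subset M$, and $\varepsilon\le\frac14$ with $d+2\varepsilon B\subset M$. For $p\in E$ the moves $m_0=\rho(p-d)$ and $m_n=\rho_nd-a_{n-1}$ are legal, and they give $p_n+m_n=\rho p-\rho_nd$. Hence $\rho p\in C$ for $\rho\le\rho(\varepsilon)$.

(d) Sufficiency follows from (b). For necessity let $\varepsilon\le\frac14$ and $\rho\le\rho(\varepsilon)$, and let $u\neq u'$ have norm at most $\rho/8$. Choose $n\ge1$ with $\rho_n/4<|u'-u|\le\rho_n/2$.

In a first play the opponent starts with $(u,0)$, and afterwards always cancels the $\mathbb R^j$-component of the controller's last move. In a second play he does the same, but adds $(u'-u,0)$ at step $n$. Against a winning strategy the limits are $(u,\psi(u))$ and $(u',\psi(u'))$. The plays agree before step $n$, so

$$|\psi(u')-\psi(u)|\le4\varepsilon\rho_n\le16\varepsilon|u'-u|.\qquad\square$$

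**Examples.** 1. Let $f$ be lower semicontinuous (l.s.c.) on $\mathbb R^j$ with $f(0)=0$, and let $\varphi$ be finite and sublinear. By (c), $\operatorname{epi}\varphi$ is a steering cone of $\operatorname{epi}f$ if and only if

$$\limsup_{d'\to d,\ t\downarrow0}f(td')/t\le\varphi(d)\quad\text{for all }d.$$

This is Assumption 2.1 of [9] for a single function. By (b), the epigraph of the Rockafellar derivative is a steering cone as well. So both kinds of approximation used in [9] are steering cones.

2. The horizontal axis is the contingent cone, and a Boltyanskii cone, of the graph of $u^2\sin(1/u)$. By (d) it is not a steering cone.

3. In $\mathbb R^2$ let

$$C=\{0\}\cup\bigcup_{j\ge1}[2^{-j-2},2^{-j}]\times\{4^{-j}\},\qquad M=\mathbb R_+\times\{0\}.$$

The controller plays $a_0=(\varepsilon\rho,0)$ and then waits until the first step $s$ with $2\rho_s\le\varepsilon\rho$. At that step $p_s=(u,0)$ with $\varepsilon\rho\le u\le3\rho$, and the opponent's remaining moves add at most $u$. Choose $j$ with $[u,2u]\subset[2^{-j-2},2^{-j}]$. The controller moves up by $4^{-j}\le144\rho^2$, which is legal for small $\rho$, and wins.

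So $M$ is a steering cone. It has empty interior. It also lies in no cone $T_{C'}(0)$ as in (b), as one sees by considering the rightmost points of $C'$ on the segments.

## 3. Necessary Optimality Conditions

Put $Q_0:=\{\alpha\in Q\mid f_\alpha(x_0)=\sup_{\alpha'\in Q}f_{\alpha'}(x_0)\}$. The objective is treated as in [9].

**Assumption 3.1:** *There are continuous sublinear functions $\varphi_\alpha$ on $X$ with the following properties. The maps $\alpha\mapsto f_\alpha(x_0)$ and $\alpha\mapsto\varphi_\alpha(d)$ $(d\in X)$ are real-valued and upper semicontinuous. Whenever $d_n\to d$, $t_n\downarrow0$ and $x_0+t_nd_n\in S$,*

$$\limsup_{n\to\infty}\ \sup_{\alpha\in Q}\Big[\frac{f_\alpha(x_0+t_nd_n)-f_\alpha(x_0)}{t_n}-\varphi_\alpha(d)\Big]\le0 .$$

Let closed convex cones $M_\beta\subset Y_\beta$ be given. The next assumption does not involve the sets $C_\beta$.

**Assumption 3.2:** *There are a neighborhood $U$ of $x_0$ and constants $\Lambda,\kappa,r_0>0$ such that:*

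*(i) Each $g_\beta$ is $\Lambda$-Lipschitz on $U$.*

*(ii) For each $x\in U$ and each family $(z_\beta)$ with $\sup_\beta\|z_\beta\|\le r_0$ there is $x'$ with*

$$g_\beta(x')\in z_\beta+M_\beta\quad(\forall\beta\in\Omega),\qquad\|x'-x\|\le\kappa\sup_\beta\operatorname{dist}(g_\beta(x),z_\beta+M_\beta).$$

*(iii) There are nonempty sets $\mathcal A_\beta$ of continuous linear maps $X\to Y_\beta$ such that, for every $v\in X$,*

$$\sup_\beta\operatorname{dist}\big(g_\beta(x_0+tv),\,t\mathcal A_\beta v\big)=o(t)\quad(t\downarrow0).$$

Condition (ii) is metric regularity of the conic system in the supremum norm. If $g=(g_\beta)$ is continuously differentiable in that norm, it follows from Robinson's constraint qualification [11].

The linearized cone is the closed convex cone

$$M_0:=\{v\in X\mid Av\in M_\beta\ \ \forall A\in\mathcal A_\beta,\ \forall\beta\in\Omega\}.$$

**Theorem 3.3:** *Let Assumption 3.2 hold, and let the $M_\beta$ be uniformly steering for the $C_\beta$. Then*

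$$\operatorname{dist}(x_0+tv,S)=o(t)\quad(t\downarrow0)\qquad\text{for all }v\in M_0.\tag{3.1}$$

**Proof:** Fix $v\in M_0$ and $\varepsilon>0$ with $(1+\kappa\Lambda)\varepsilon\le\frac12$. By (iii), and by (ii) with $z=0$, there is $x^0=x_0+tv+o(t)$ with $g_\beta(x^0)\in M_\beta$ for all $\beta$. Put $\rho:=(\Lambda\|v\|+1)t$. For small $t$ we have $\|g_\beta(x^0)\|\le\rho\le\rho(\varepsilon)$.

We play $\mathcal G(\varepsilon,\rho)$ for all $\beta$ at once, and the controller uses a winning strategy in each game. We construct points $x^n$ such that

$$m_n^\beta:=g_\beta(x^n)-p_n^\beta$$

is a legal move of the opponent for every $\beta$. For $n=0$ this has been done.

Given $x^n$, the controller's answers lead to $p_{n+1}^\beta=g_\beta(x^n)+a_n^\beta$. Condition (ii) with $z_\beta=p^\beta_{n+1}$ yields $x^{n+1}$ with $m_{n+1}^\beta\in M_\beta$ and $\|x^{n+1}-x^n\|\le\kappa\varepsilon\rho_n$. By (i),

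$$\|m_{n+1}^\beta\|\le(1+\kappa\Lambda)\varepsilon\rho_n\le\rho_{n+1}.$$

For small $t$ all the $x^n$ stay in $U$, and $\|p_n^\beta\|\le4\rho\le r_0$. So the construction continues indefinitely.

The points $x^n$ converge to some $x$ with $\|x-x^0\|\le2\kappa\varepsilon\rho$, and $g_\beta(x)=\lim p_n^\beta\in C_\beta$ for all $\beta$. Since $\varepsilon$ can be taken arbitrarily small, (3.1) follows. □

We write co, cc and cl for the convex hull, the convex conical hull and the weak* closure. We put $\mathcal A_\beta^*M_\beta^*:=\{A^*y^*\mid A\in\mathcal A_\beta,\ y^*\in M_\beta^*\}$.

**Theorem 3.4:** *Let $x_0$ be a local minimizer for $(P)$. Let Assumptions 3.1 and 3.2 hold, and let the $M_\beta$ be uniformly steering for the $C_\beta$. Then*

$$0\in\operatorname{cl}\Big[\operatorname{co}\bigcup_{\alpha\in Q_0}\partial\varphi_\alpha(0)-\operatorname{cc}\bigcup_{\beta\in\Omega}\mathcal A_\beta^*M_\beta^*\Big].\tag{3.2}$$

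**Proof:** Theorem 3.1 of [9] states that, at a local minimizer satisfying Assumption 3.1,

$$0\in\operatorname{cl}\Big[\operatorname{co}\bigcup_{\alpha\in Q_0}\partial\varphi_\alpha(0)-M_0^*\Big]$$

for every closed convex subcone $M_0$ of $K_S(x_0)$. By Theorem 3.3 the linearized cone is such a subcone. By the bipolar theorem, $M_0^*=\operatorname{cl}\operatorname{cc}\bigcup_\beta\mathcal A_\beta^*M_\beta^*$. □

**Remark 3.5:** *Condition (3.2) fails if some $v\in M_0$ satisfies $\sup_{\alpha\in Q_0}\varphi_\alpha(v)<0$.*

Indeed, $\langle\cdot,v\rangle$ is bounded above by this negative number on the right-hand side of (3.2). □

**Example.** Let $h_\beta:X\to\mathbb R\cup\{+\infty\}$ be l.s.c. with $h_\beta(0)=0$, and let $\psi_\beta$ be l.s.c. and sublinear. Suppose that the cones $M_\beta=\operatorname{epi}\psi_\beta$ are uniformly steering for the sets $\operatorname{epi}h_\beta$. Suppose also that, for some $\kappa$ and all bounded families $(z_\beta)$, the set $\bigcap_\beta(z_\beta+M_\beta)$ contains a point of norm at most $\kappa\sup_\beta\|z_\beta\|$.

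Then Assumption 3.2 holds, with constant $2\kappa$, for the identity maps of $X\times\mathbb R$. If $0$ is a local minimizer of $\sup_\beta h_\beta$, Theorem 3.3 excludes any $v$ with $(v,-1)\in\bigcap_\beta M_\beta$. Hence $\sup_\beta\psi_\beta(v)\ge0$ for all $v$. No upper estimate of difference quotients is needed here.

## 4. A Covering Lemma

The first lemma gives a Lipschitz map without approximate fixed points, of a kind well known in metric fixed point theory (cf. [8]). Put $[s]:=\min\{1,\max\{0,s\}\}$. For $z\in[0,1]^{\mathbb N}$ define

$$T_1(z):=[4-5\sup_\nu z_\nu],\qquad T_{\nu+1}(z):=[3z_\nu-1].$$

Each $T_\nu$ is $5$-Lipschitz for the supremum norm.

**Lemma 4.1:** *For every $z\in[0,1]^{\mathbb N}$ there is $\nu$ with $|z_\nu-T_\nu(z)|>\frac1{10}$.*

**Proof:** Suppose not. If all $z_\nu\le0.6$, then $T_1(z)=1$ and so $z_1\ge0.9$, which is impossible. Hence $z_\nu>0.6$ for some $\nu$. Then $z_{\nu+1}>0.7$ and $z_{\nu+2}\ge0.9$. It follows that $T_1(z)=0$, so $z_1\le0.1$. By induction all coordinates are at most $0.1$, a contradiction. □

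For a Euclidean space $N$ let $\ell_\infty(I,N)$ be the space of bounded families $y=(y_i)_{i\in I}$ in $N$, with the supremum norm. The next lemma says that at every point some coordinate can be rounded to $n$ successive precisions in a stable way.

**Lemma 4.2:** *There are $\theta=2^{-b}$ $(b\in\mathbb N)$ and $c>0$, depending only on $\dim N$, with the following property. For every $h>0$ and $n\ge1$ there exist a countable set $I$, sets $Z_i$ $(i\in I)$ covering $\ell_\infty(I,N)$, and maps $q_{i,l}:Z_i\to N$ $(1\le l\le n)$ such that for all $y,y'\in Z_i$*

$$|q_{i,l}(y)-y_i|\le\tfrac12h\theta^l,\tag{4.1}$$

$$q_{i,l}(y)\ne q_{i,l}(y')\ \Longrightarrow\ \|y-y'\|\ge ch\theta^l.\tag{4.2}$$

**Proof:** The case $N=\{0\}$ is trivial, so let $N=\mathbb R^k$ with $k\ge1$. Put

$$\vartheta:=2^{-10},\quad\theta:=\vartheta^k,\quad J:=nk,\quad I:=\mathbb N^J,\quad h_j:=h\theta\vartheta^j\quad(1\le j\le J).$$

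For $j=(l-1)k+s$ with $1\le s\le k$, let $\pi_j$ be the $s$-th coordinate function on $N$. Define

$$\sigma_j(w):=\frac2{h_j}\operatorname{dist}(\pi_jw,h_j\mathbb Z).$$

This function takes values in $[0,1]$ and is $2/h_j$-Lipschitz.

We construct sets $Z_i^j\subset\ell_\infty(I,N)$, for $i=(i_1,\dots,i_J)\in I$ and $0\le j\le J$, such that

$(*_j)$ for each fixed $(i_{j+1},\dots,i_J)$, the sets $Z_i^j$ with $(i_1,\dots,i_j)\in\mathbb N^j$ cover $\ell_\infty(I,N)$.

Let every $Z_i^0$ be the whole space. Assume $(*_{j-1})$, and write $i=(i',\nu,i'')$ with $\nu=i_j$. For fixed $i''$ define

$$z_\nu(y):=\sup_{i'\in\mathbb N^{j-1}}\Big\{\sigma_j(y_i)-\frac{\operatorname{dist}(y,Z_i^{j-1})}{h_j}\Big\},$$

where empty sets $Z_i^{j-1}$ are omitted. By $(*_{j-1})$ one of the distances is zero, so $z_\nu(y)\in[0,1]$. The function $z_\nu$ is $3/h_j$-Lipschitz. Therefore

$$\Delta_{i,j}(y):=\sigma_j(y_i)-T_\nu\big(z_1(y),z_2(y),\dots\big)$$

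is $17/h_j$-Lipschitz. Put

$$Z_i^j:=\Big\{y\ \Big|\ \operatorname{dist}(y,Z_i^{j-1})\le h_j,\ \ |\Delta_{i,j}(y)|\ge\tfrac1{10}\Big\}.$$

To verify $(*_j)$, fix $y$ and $i''$. Apply Lemma 4.1 to $z=(z_\nu(y))_\nu$, and let $\nu$ be the index it provides. There are two cases.

- If $z_\nu<T_\nu(z)-\frac1{10}$, choose $i'$ with $y\in Z_i^{j-1}$. Then $\sigma_j(y_i)\le z_\nu$, so $y\in Z_i^j$.
- If $z_\nu>T_\nu(z)+\frac1{10}$, choose $i'$ for which the expression in braces exceeds $T_\nu(z)+\frac1{10}$. Then $\Delta_{i,j}(y)>\frac1{10}$. The expression is positive, so $\operatorname{dist}(y,Z_i^{j-1})<h_j$. Again $y\in Z_i^j$.

The sets $Z_i:=Z_i^J$ thus cover the space. For $y\in Z_i$ we have $\operatorname{dist}(y,Z_i^j)\le\sum_{s>j}h_s\le2\vartheta h_j$, whence

$$|\Delta_{i,j}(y)|\ge\tfrac1{10}-34\vartheta\ge\tfrac1{20}\qquad(1\le j\le J).$$

If $\Delta_{i,j}(y)<0$, then $\sigma_j(y_i)\le\frac{19}{20}$, so $\pi_jy_i$ lies within $\frac{19}{40}h_j$ of a unique point of $h_j\mathbb Z$. If $\Delta_{i,j}(y)>0$, then $\sigma_j(y_i)\ge\frac1{20}$, so $\pi_jy_i$ lies within $\frac{19}{40}h_j$ of a unique point of $h_j(\mathbb Z+\frac12)$. In either case call this point $\xi_{i,j}(y)$.

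Let $y,y'\in Z_i$ and $\xi_{i,j}(y)\ne\xi_{i,j}(y')$. If $\Delta_{i,j}$ has the same sign at $y$ and $y'$, then $\|y-y'\|\ge h_j/20$. If the signs differ, its Lipschitz constant gives $\|y-y'\|\ge h_j/170$.

Finally let $q_{i,l}$ be the vector with components $\xi_{i,j}$, $(l-1)k<j\le lk$. Then

$$|q_{i,l}(y)-y_i|\le h_{(l-1)k+1}=\vartheta h\theta^l,$$

which gives (4.1). Since $h_{lk}=h\theta^{l+1}$, (4.2) holds with $c=\theta/170$. □

## 5. The Largest Class of Admissible Cones

From now on $Y$ is Euclidean. We let $L$ be the linear span of $M$, and put $N:=L^\perp$ and $B_L:=B\cap L$. The orthogonal projection onto $N$ is $P_N$, and ri denotes the relative interior.

**Theorem 5.1:** *Let $C\subset Y$ be closed with $0\in C$, and let $M\subset Y$ be a closed convex cone. The following statements are equivalent.*

*(a) $M$ is a steering cone of $C$.*

*(b) The tangency relation (3.1) holds for every system which satisfies Assumption 3.2 and has $C_\beta=C$ and $M_\beta=M$ for all $\beta$.*

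*(c) The multiplier rule (3.2) holds at every local minimizer of every problem $(P)$ which satisfies Assumptions 3.1 and 3.2 and has $C_\beta=\mu_\beta C$, $\mu_\beta\ge1$, and $M_\beta=M$ for all $\beta$.*

*If (a) fails, then (b) and (c) fail with $\Omega$ countable and $X=\mathbb R\times\ell_\infty(\Omega,N)$. If in addition $K_C(0)=M$, then (c) fails for a map $(g_\beta):X\to\ell_\infty(\Omega,Y)$ which is Fréchet differentiable at $x_0$, with $\mathcal A_\beta=\{g_\beta'(x_0)\}$.*

Theorems 3.3 and 3.4 show that (a) implies (b) and (c). For the rest of the proof, suppose that (a) fails. Then there is $\varepsilon\in(0,1]$ for which the controller has no winning strategy in $\mathcal G(\varepsilon,\rho)$ for arbitrarily small $\rho$. We fix this $\varepsilon$ and call those radii $\rho$ *bad*.

Fix $e\in B\cap\operatorname{ri}M$, and put

$$D:=\varepsilon e+(M\cap2B).$$

This is a compact convex subset of $3B\cap\operatorname{ri}M$. Let $\theta=2^{-b}$ and $c$ be given by Lemma 4.2, and put $c_0:=\varepsilon\theta/2$.

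**Lemma 5.2:** *There is a constant $\Lambda_0$ with the following property. Let $\rho$ be bad, and let $\delta=2^{1-s}$ with $s\in\mathbb N$. Then there exist $p\in D$, $\eta>0$, a countable set $I$ and $\Lambda_0$-Lipschitz maps $G_i:\ell_\infty(I,N)\to2\delta B_L$ such that, whenever $\|y\|\le c_0\delta$,*

$$\operatorname{dist}\big(p+y_i+G_i(y),\,C/\rho\big)\ge\eta\quad\text{for some }i\in I.\tag{5.1}$$

**Proof:** Rescale the game, so that its radius is $1$ and its target is $E:=C/\rho$. For $r>0$ define closed sets

$$W_0(r):=\{p\mid\operatorname{dist}(p,E)\le2r\},$$

$$W_{n+1}(r):=\{p\mid\operatorname{dist}(p+m,W_n(\theta r))\le\varepsilon\theta r\ \ \forall m\in M\cap rB\}.$$

Taking $m=0$ shows that $W_1(r)\subset W_0(r)$. By induction the sets $W_n(r)$ decrease in $n$. Let $W(r)$ be their intersection. Since closed balls in $Y$ are compact,

$$p\in W(r),\ m\in M\cap rB\ \Longrightarrow\ (p+m+\varepsilon\theta rB)\cap W(\theta r)\ne\emptyset.\tag{5.2}$$

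We claim that $D\not\subset W(\delta)$. Suppose otherwise, and consider the following strategy of the controller. He plays $a_0=\varepsilon e$ and $a_1=\dots=a_{s-1}=0$, so that $p_s\in D\subset W(\delta)$. He divides the later steps into blocks of length $b$, numbered $j=0,1,\dots$, and moves only at the last step of each block.

The opponent's moves in block $j$ add up to an element of $M\cap\delta\theta^jB$. At the last step of that block the controller may move by $\varepsilon\delta\theta^{j+1}$. By (5.2) he can achieve $p_{s+jb}\in W(\delta\theta^j)$ for all $j$. The limit then lies in $E$, although $\rho$ is bad. This proves the claim.

Choose $p\in D$ and $n\ge1$ with $p\notin W_n(\delta)$. Apply Lemma 4.2 with this $n$ and with $h:=\varepsilon\theta\delta=2c_0\delta$. For each $l<n$ and each point $P\notin W_{n-l}(\delta\theta^l)$, fix $m(l,P)\in M\cap\delta\theta^lB$ such that

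$$\operatorname{dist}\big(P+m(l,P),\,W_{n-l-1}(\delta\theta^{l+1})\big)>h\theta^l.\tag{5.3}$$

Let $y\in Z_i$ with $\|y\|\le h/2$. Write $q_0:=0$ and $q_l:=q_{i,l}(y)$. By (4.1), $|q_{l+1}-q_l|\le h\theta^l$ for $0\le l<n$. Define

$$P_0:=p,\qquad m_l:=m(l,P_l),\qquad P_{l+1}:=P_l+m_l+q_{l+1}-q_l .$$

By (5.3) and induction, $P_l\notin W_{n-l}(\delta\theta^l)$ for all $l\le n$, so the recursion is well defined. Put

$$G_i(y):=m_0+\dots+m_{n-1}\in2\delta B_L .$$

Then $P_n=p+G_i(y)+q_n$. We have $\operatorname{dist}(P_n,E)>2\delta\theta^n$ and $|q_n-y_i|\le\delta\theta^n$. So the inequality in (5.1) holds for this $i$, with $\eta:=\delta\theta^n$.

The vector $m_l$ depends only on $q_1,\dots,q_l$. Let $y,y'$ be two points at which $G_i$ has been defined. If all their roundings agree, then $G_i(y)=G_i(y')$. Otherwise let $l$ be the first index at which the roundings differ. By (4.2),

$$|G_i(y)-G_i(y')|\le4\delta\theta^l\le\frac4{c\varepsilon\theta}\,\|y-y'\|.$$

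Extend each component of $G_i$ to $\ell_\infty(I,N)$ with the same Lipschitz constant, and project the result onto $2\delta B_L$. (Put $G_i=0$ if its domain was empty.) The extension is Lipschitz with constant

$$\Lambda_0:=\frac{4\sqrt{\dim Y}}{c\varepsilon\theta},$$

which does not depend on $\rho$, $\delta$ or $n$. Since the $Z_i$ cover the space, (5.1) follows. □

Fix $\delta_0=2^{1-s_0}$, $s_0\in\mathbb N$, so small that $D+4\delta_0B_L\subset\operatorname{ri}M$. Put

$$D':=\{\lambda q\mid\tfrac12\le\lambda\le1,\ q\in D+4\delta_0B_L\}.$$

This is again a compact convex subset of $\operatorname{ri}M$.

**Lemma 5.3:** *Let $\rho$ be bad, and let $\delta=2^{1-s}\le\delta_0$. There exist a countable set $\Omega$ and maps $H_\beta:\mathbb R\times\ell_\infty(\Omega,N)\to L$ $(\beta\in\Omega)$ such that:*

*(i) $H_\beta(t,\cdot)$ is $\Lambda_0$-Lipschitz, and $H_\beta(t',y)-H_\beta(t,y)\in(t'-t)D'$ for $t'>t$.*

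*(ii) For some $d_\beta\in D'$ one has $H_\beta(t,y)=td_\beta$ if $t\le\rho/2$, and $|H_\beta(t,y)-td_\beta|\le2\delta|t|$ for all $t$.*

*(iii) The system $y_\beta+H_\beta(t,y)\in C$ $(\beta\in\Omega)$ has no solution with $\rho\le t\le2\rho$ and $\|y\|\le c_0\delta\rho$.*

**Proof:** Take $p,\eta,I,G_i$ from Lemma 5.2. Choose a finite set $\mathcal T\subset[\rho,2\rho]$ such that each $t\in[\rho,2\rho]$ satisfies $0\le t/\tau-1<\eta/3$ for some $\tau\in\mathcal T$.

Let $\Omega:=\mathcal T\times I$, and write $y^\tau:=(y_{(\tau,i)})_{i\in I}$. Let $\chi_\tau(t)$ equal $0$ for $t\le\tau/2$, equal $\tau$ for $t\ge\tau$, and be affine in between. Define

$$H_{(\tau,i)}(t,y):=\frac\rho\tau\Big(tp+\chi_\tau(t)\,G_i(y^\tau/\rho)\Big).$$

We have $0\le\chi_\tau(t)\le\min\{|t|,\tau\}$, and the slopes of $\chi_\tau$ lie in $[0,2]$. This gives (i) and (ii), with $d_{(\tau,i)}=(\rho/\tau)p$.

Let $(t,y)$ be as in (iii). Choose $\tau$ as above, and then choose $i$ from (5.1) applied to $y^\tau/\rho$. For $\beta=(\tau,i)$,

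$$\frac{y_\beta+H_\beta(t,y)}\rho=\Big(p+\frac{y_\beta}\rho+G_i(y^\tau/\rho)\Big)+\Big(\frac t\tau-1\Big)p .$$

The last term has norm less than $\eta$. Hence this point is not in $C/\rho$. □

**Proof of Theorem 5.1:** Choose bad radii $\rho^{(\nu)}\le2^{-\nu}$, numbers $\delta_\nu\le\delta_0$ of the form $2^{1-s}$, and numbers $\mu_\nu\ge1$, for $\nu=1,2,\dots$. They will be specified below. Let $\Omega_\nu$ and $H_\beta$ $(\beta\in\Omega_\nu)$ be given by Lemma 5.3 for $\rho^{(\nu)}$ and $\delta_\nu$.

Let $\Omega$ be the disjoint union of the $\Omega_\nu$. Put $X:=\mathbb R\times\ell_\infty(\Omega,N)$, with the maximum norm, and $x_0:=0$. For $\beta\in\Omega_\nu$ put

$$g_\beta(t,y):=y_\beta+\mu_\nu H_\beta\big(t/\mu_\nu,\ y|_{\Omega_\nu}/\mu_\nu\big),\qquad C_\beta:=\mu_\nu C .$$

*Verification of Assumption 3.2.* Property (i) of Lemma 5.3 is unchanged by this rescaling. So the $g_\beta$ are equi-Lipschitz. They satisfy $g_\beta(t,y)\in y_\beta+tD'$, so we may take

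$$\mathcal A_\beta:=\{(t,y)\mapsto y_\beta+tq\mid q\in D'\}.$$

The direction $v:=(1,0)$ then belongs to $M_0$.

It remains to check metric regularity. Choose $\gamma>0$ with $D'+\gamma B_L\subset M$. Given $(t,y)$ and a bounded family $(z_\beta)$, let

$$r:=\sup_\beta\operatorname{dist}(g_\beta(t,y),z_\beta+M),\qquad y'_\beta:=P_Nz_\beta .$$

Since $P_Ng_\beta(t,y)=y_\beta$, we have $\|y'-y\|\le r$ and

$$g_\beta(t,y')-z_\beta\in M+(2+\Lambda_0)rB_L .$$

Put $u:=(2+\Lambda_0)r/\gamma$. By Lemma 5.3 (i),

$$g_\beta(t+u,y')-z_\beta\in M+u(D'+\gamma B_L)\subset M .$$

Thus Assumption 3.2 (ii) holds with $\kappa=1+(2+\Lambda_0)/\gamma$.

*Failure of (b).* Take $\mu_\nu=1$ and $\delta_\nu=\delta_0$. By Lemma 5.3 (iii),

$$\operatorname{dist}\big(\tfrac32\rho^{(\nu)}v,\,S\big)\ge\min\{\tfrac12,c_0\delta_0\}\,\rho^{(\nu)}\quad\text{for all }\nu.$$

So (3.1) is false.

*Failure of (c).* Take $\mu_\nu=2^{-\nu}/\rho^{(\nu)}$ and $\delta_\nu=\delta_0$. Let $Q$ be a single point, and let the objective be

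$$f(t,y):=\frac2{c_0\delta_0}\,\|y\|-t .$$

It is continuous and sublinear, so Assumption 3.1 holds with $\varphi=f$.

Suppose that $(t,y)$ is feasible, with $t\le1$ and $f(t,y)<0$. Then $t>0$. Choose $\nu$ with $2^{-\nu}\le t\le2^{1-\nu}$. The point

$$(\tilde t,\tilde y):=(t,\,y|_{\Omega_\nu})/\mu_\nu$$

solves the $\nu$-th system of Lemma 5.3, and it satisfies

$$\rho^{(\nu)}\le\tilde t\le2\rho^{(\nu)},\qquad\|\tilde y\|\le c_0\delta_0\rho^{(\nu)}.\tag{5.4}$$

This contradicts part (iii) of that lemma. Hence $x_0$ is a local minimizer. But $\varphi(v)=-1$ and $v\in M_0$, so (3.2) fails by Remark 3.5.

*The differentiable case.* Let $K_C(0)=M$, and put $R:=1+2\max_{q\in D'}|q|$. First choose $\delta_\nu\to0$. Since $K_C(0)\subset L$, we can then choose the bad radii so small that

$$|P_Nw|\le c_0\delta_\nu\rho^{(\nu)}\quad\text{for all }w\in C\cap R\rho^{(\nu)}B .$$

Define $\mu_\nu$ and $f$ as in the preceding step. A point satisfying (5.4) and the $\nu$-th system has

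$$\tilde y_\beta+H_\beta(\tilde t,\tilde y)\in C\cap R\rho^{(\nu)}B\quad(\beta\in\Omega_\nu).$$

Therefore $\|\tilde y\|\le c_0\delta_\nu\rho^{(\nu)}$, which again contradicts Lemma 5.3 (iii). So $x_0$ is a local minimizer.

By Lemma 5.3 (ii),

$$\sup_\beta|g_\beta(t,y)-y_\beta-td_\beta|\le2|t|\sup\{\delta_\nu\mid2^{-\nu-1}<|t|\}=o(|t|).$$

Thus $(g_\beta)$ is Fréchet differentiable at $x_0$, and $g_\beta'(x_0)v=d_\beta\in M$. By Remark 3.5, (3.2) fails with $\mathcal A_\beta=\{g'_\beta(x_0)\}$. □

Consider a class of pairs $(C,M)$ as in Theorem 5.1, in Euclidean spaces of any dimensions. Call it *admissible* if (3.2) holds at every local minimizer of every problem $(P)$ which satisfies Assumptions 3.1 and 3.2 and whose pairs $(C_\beta,M_\beta)$ have the form $(\mu_\beta C,M)$, $\mu_\beta\ge1$, with $(C,M)$ ranging over finitely many members of the class.

**Corollary 5.4:** *A class is admissible if and only if $M$ is a steering cone of $C$ for each of its members. In particular, every union of admissible classes is admissible, and there is a largest admissible class.*

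**Proof:** Necessity is Theorem 5.1. Finitely many steering cones are uniformly steering for the corresponding dilates, so sufficiency follows from Theorem 3.4. □

**Corollary 5.5:** *Let $C$ be the graph of a continuous map $\psi:\mathbb R^j\to\mathbb R^k$ which is differentiable at $0$, with $\psi(0)=0$ and $\psi'(0)=0$. Let $M=\mathbb R^j\times\{0\}$. Then statement (c) of Theorem 5.1 holds if and only if $\psi$ is strictly differentiable at $0$. This remains true if (c) is restricted to constraint maps which are Fréchet differentiable at $x_0$, with $\mathcal A_\beta=\{g'_\beta(x_0)\}$.*

**Proof:** Here $K_C(0)=M$. Apply Proposition 2.2 (d) and Theorem 5.1. □

**Remark 5.6:** *The failures in Theorem 5.1 are not caused by choosing the sets $\mathcal A_\beta$ too small.*

Indeed, the constraint maps constructed above satisfy $g_\beta(x+uv)-g_\beta(x)\in uD'$ for all $x\in X$ and $u>0$. So every limit of difference quotients in the direction $v$, at any base points, lies in $M$. The direction $v$ therefore stays in the linearized cone when the constraints are linearized by Clarke's directional derivatives. □
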